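# Online Kernel Gradient Ascent Finds the Global Mode, and Hölder Exponent 1/3 Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density can be estimated from a data stream by moving a single point along the kernel gradient of each new sample. Known guarantees for this recursion are local, or assume a smooth density with one peak. We prove that it is a global method. With suitable step sizes, and with no added noise, projection or regularization, the law of the iterate approaches a growing power of the unknown density in total variation. The iterate therefore converges in probability to the set of global modes from any starting point. This holds in every dimension, for every positive density with radially decaying tails that is Hölder continuous with exponent above 1/3. The threshold is exact: at exponent 1/3, an arbitrarily small perturbation of a Gaussian can drive the iterate into any prescribed ball away from the mode. When the density is smooth near its mode, a second stage with decreasing steps attains the minimax rate.

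## I. Introduction

Means and medians minimize convex expected losses, so each can be computed from a stream by a recursion that stores only its current estimate. The mode is harder. It maximizes a function that cannot be evaluated and that may have many local maxima. This paper asks whether the simplest recursion for the mode can nevertheless find the highest peak.

We begin with earlier work. In [2], the mode is estimated by maximizing a kernel density estimate. Minimax and adaptive histogram methods for the global mode are given in [3], and a variational annealing method in [4]. These methods work with a stored sample. In [5], consistent recursive estimates for multimodal densities are obtained by a different route, which compares density estimates at candidate points.

A second line of work applies stochastic gradient ascent to a smoothed density:

$$m_{n+1}=m_n+a_n\nabla K_{h_n}(m_n-X_{n+1}). \tag{1}$$

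Here $K_h$ is a kernel with bandwidth $h$. Recursions of this type are used in [6] to find local maxima. In [7], such a recursion is shown to attain the minimax rate for smooth densities whose gradient leads to the mode. In [1], a regularization term is added to ensure stability, and the ODE method is used to study convergence to equilibria of the smoothed, regularized gradient flow.

Adding slowly decreasing noise turns a gradient recursion into a global optimizer [8]. The idea that an algorithm's own noise can play this role appears in [9], and is developed for zeroth-order methods in [10], [11]. In general, however, sampling noise depends on the state. It then selects the optimum of an effective potential, which need not be the optimum of the objective [12], [13].

Our starting point is [1], and we go beyond [1] and [7] in three respects.

- We identify the law of (1). For suitable steps it is asymptotically proportional to $f^{\beta_n}$, where $f$ is the data density and $\beta_n\to\infty$. Thus (1) finds the global mode without unimodality, differentiability or regularization (Theorem 1).
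- We determine the regularity needed. Every Hölder exponent above $1/3$ suffices, and exponent $1/3$ does not (Theorem 2).
- We obtain the rate of [7] from any starting point, whatever the number of local maxima (Corollary 1).

Several ideas come from elsewhere. The $L^2$ approach to annealing is that of [14], and comparison with an approximately stationary density is in the spirit of [15]. Transport caused by state-dependent noise is the ratchet effect of [16]. The exponent $1/3$ arises from a cubic term in the increments of $f$, as it does in the proof of energy conservation for the Euler equations in [17].

## II. Background and Preliminaries

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^p$. Let $K$ be the standard Gaussian density, $K_h(x)=h^{-p}K(x/h)$, and $\psi(u)=ue^{-|u|^2/2}$.

### A. Assumptions and Notation

**A1.** $f>0$, and $|f(x)-f(y)|\le C|x-y|^\alpha$ for some $\alpha\in(0,1]$.

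**A2.** There are $\kappa>p$ and $R>0$ such that $f(tx)\le t^{-\kappa}f(x)$ for $t\ge1$ and $|x|\ge R$.

**A3.** $h_n=n^{-\gamma}$ with $0<\gamma<1/(p+3)$, and
$$a_n=\frac{4(4\pi)^{p/2}h_n^{p+2}}{\beta_n+1},$$
where $0<\beta_n\to\infty$, $\beta_n=o(\log n)$ and $\beta_{n+1}-\beta_n=O(1/n)$.

These assumptions hold throughout. Finite Gaussian and Student mixtures satisfy A1 and A2, as do their positive Hölder modifications on a compact set. Put $\eta_n=2^{2+p/2}/(\beta_n+1)$. Gaussian integration gives

$$\int u_1\psi_1(u)\,du=\tfrac12(\beta_n+1)\eta_n\int\psi_1(u)^2\,du. \tag{2}$$

Fix $\theta$ with $\gamma(p+2)<\theta<1-\gamma$, and let $N=N(n)=\lceil n^\theta\rceil$. The *window* at $n$ is the time interval $[n,n+3N]$. We always take $n$ large, and write $h,\beta,\eta$ for $h_n,\beta_n,\eta_n$. For some $c>0$ and all $j$ in the window,

$$Nh^{p+2}\ge n^c,\qquad |h_j/h-1|+|\beta_j-\beta|\le CN/n\le hn^{-c}. \tag{3}$$

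We write $A\lesssim B$ if $A\le n^{o(1)}B$, uniformly in space and over the window. Thus $1/\eta\lesssim1$, and $C^\beta\lesssim1$ for each constant $C$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. Scaled derivatives are denoted by $D^a=(h\partial)^a$, and bounds on them may depend on the multi-index $a$. For a function $w$, we write $w(S)=\int_Sw$.

**Lemma 1.** Suppose that on a ball of radius $h$ we have $|D^ag|\lesssim B$ for every $a$, and $|g|\lesssim n^{-c}B$. Then $|D^ag|\lesssim n^{-c}B$ there for every $a$.

*Proof.* Rescale to the unit ball. Apply the interpolation inequality $\|g\|_{C^i}\le C\|g\|_\infty^{1-i/m}\|g\|_{C^m}^{i/m}$ of [18], with $m$ arbitrarily large. ∎

### B. Powers of a Density

**Definition 1.** A *profile* is a sequence of functions $F=F_n$, indexed by an infinite set of integers, such that $\max F=1$, $C^{-1}f\le F\le Cf$, and $F$ is $\alpha$-Hölder uniformly in $n$. We set
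$$\Pi=\frac{F^\beta}{\int F^\beta},\qquad G(k)=\{F^\beta\ge n^{-k}\}.$$

The main example is $F=f/\max f$. A different profile is needed in Section V.

**Lemma 2.** Fix $k>0$.

1. $\int F^\beta$ lies between $c\beta^{-p/\alpha}$ and $C$, and $\Pi(G(k)^c)\lesssim n^{-k}$.
2. On $G(k)$ we have $f\gtrsim1$, $|x|\lesssim1$ and $\Pi\gtrsim n^{-k}$.
3. Uniformly over $x\in G(k)$ and $|y-x|\le2\sqrt h$, we have $\Pi(y)/\Pi(x)\to1$. In particular, $y\in G(k+1)$.
4. Every fixed compact set lies in $G(k)$ for large $n$.

*Proof.* We have $F\ge1-1/\beta$ on a ball of radius $c\beta^{-1/\alpha}$, and $F^\beta\le n^{-k(\beta-1)/\beta}F$ outside $G(k)$. This gives statement 1. On $G(k)$ we have $F\ge n^{-k/\beta}\gtrsim1$. Statement 2 now follows from A2, and statement 3 from Hölder continuity. Statement 4 follows from $f>0$ and $\beta=o(\log n)$. ∎

Let $b=\eta h/8$. Writing "avg" for a uniform average, define
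$$\mathcal E(g)=\int\Pi(y)\operatorname*{avg}_{|v|\le b}\big(g(y+v)-g(y)\big)^2dy.$$

**Lemma 3.** Fix $k$. For every bounded measurable $g$ there is a constant $\bar g$ with
$$\int_{G(k)}(g-\bar g)^2\,\Pi\lesssim h^{-2}\mathcal E(g).$$

*Proof.* By A1 and A2, $F(tx)\ge cF(x)$ for all $x$ and $t\in[0,1]$. By Hölder continuity there is therefore a radius $r\le1$, with $r\gtrsim1$, such that $F\ge cF(x)/2$ on the segment from any $x\in G(k)$ to any $z\in B(0,r)$. On that segment, $\Pi\ge(c/2)^\beta\Pi(x)\gtrsim\Pi(x)$.

Choose an integer $M\lesssim1/h$ such that $v=(z-x)/M$ always has $|v|\le b$. Then
$$\Pi(x)(g(x)-g(z))^2\lesssim M\sum_{i=0}^{M-1}\Pi(x+iv)\big(g(x+iv+v)-g(x+iv)\big)^2.$$
Integrate over $x\in G(k)$, average over $z\in B(0,r)$, and change variables to $(x+iv,v)$ in each term. The right side is at most $M^2(Mb/r)^p\mathcal E(g)\lesssim h^{-2}\mathcal E(g)$. Take $\bar g$ to be the average of $g$ on $B(0,r)$ and use Jensen's inequality. ∎

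## III. Motivation and Algorithm

The following heuristic explains A3. It is not used in the proofs. For smooth $f$, one step of (1) has mean about $a_n\nabla f$ and covariance about $2a_nfI/(\beta+1)$. The noise is isotropic, and its variance is proportional to the objective itself. The corresponding diffusion has probability current
$$w\nabla f-\frac{\nabla(fw)}{\beta+1},$$
which vanishes for $w=f^\beta$. So the data should anneal the iterate in the potential $-\log f$.

Under A3, recursion (1) takes the following form.

> **Algorithm 1: Online estimation of the global mode**
>
> **Input:** any $m_1\in\mathbb R^p$, and sequences $h_n,\beta_n$ as in A3.
>
> On receiving $X_{n+1}$:
> 1. Set $\eta_n=2^{2+p/2}/(\beta_n+1)$.
> 2. Set $m_{n+1}=m_n+\eta_nh_n\,\psi\big((X_{n+1}-m_n)/h_n\big)$.

One admissible choice, which uses no knowledge of $f$, is $h_n=n^{-1/(p+4)}$ and $\beta_n=2^{2+p/2}+\sqrt{\log n}$. It satisfies $\sum a_n=\infty$ and $\sum a_n^2<\infty$. However, the accumulated noise variance, of order $\sum a_n^2h_n^{-p-2}$, is infinite.

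For rough $f$ the heuristic can fail, so we work with the exact current. Let $P_j$ be the transition kernel at time $j$, and let $P_j^*$ be its action on densities. For smooth $w$ and bounded $g$, define

$$J_j[w,g](x)=\int_0^1\!\!\int\psi(u)\,w\big(x-t\eta_jh_j\psi(u)\big)\,g\big(x+h_ju-t\eta_jh_j\psi(u)\big)\,du\,dt. \tag{4}$$

We write $J=J_n$.

**Lemma 4.** For $j$ in the window,

$$P_j^*w-w=-\eta_jh_j^{p+1}\operatorname{div}J_j[w,f]. \tag{5}$$

If $|g|\le C$ and $|D^aw|\lesssim B$ on $B(x,h)$ for all $a$, then for all $a$
$$|D^aJ_j[w,g](x)|\lesssim B,\qquad |D^a(J_j-J)[w,g](x)|\lesssim (N/n)B.$$
If also $g=0$ on $B(x,\sqrt h)$, then $D^aJ[w,g](x)/B$ is negligible.

*Proof.* Put $w_u(x)=w(x)f(x+h_ju)$. Then
$$P_j^*w(x)-w(x)=h_j^p\int\big[w_u(x-\eta_jh_j\psi(u))-w_u(x)\big]du,$$
which is (5) in the sense of distributions.

Now take $h$ as the unit of length. Since $\|\nabla\psi\|\le1$ and $\eta_j\le1/2$, the map $u\mapsto u-t\eta_j\psi(u)$ is a diffeomorphism. Changing variables gives
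$$J_j[w,g](x)=\int_0^1\!\!\int\Psi(y-x)\,w\big(x-\sigma(y-x)\big)\,g(y)\,dy\,dt.$$
Here $|\sigma|\le1/2$, and $\Psi,\sigma$ are Schwartz functions. In each Schwartz seminorm they are uniformly bounded and Lipschitz in $(h_j/h,\eta_j)$. Derivatives in $x$ do not fall on $g$. The bounds follow, and (5) holds pointwise. ∎

## IV. Convergence Analysis

We first construct a density close to $\Pi$ that is almost stationary. We then show that the iterate relaxes to it within one window. Finally, we show that the iterate cannot escape to infinity.

**Definition 2.** A profile is *balanced* if, for some $c>0$ and $\varepsilon=n^{-c}$, there are a smooth function $w$ and a smooth vector field $E$ such that on $G(19)$
$$|w-\Pi|\lesssim\varepsilon\Pi,\qquad |D^aw|\lesssim\Pi\ \text{ for all }a,$$
$$\operatorname{div}J[w,f]=\operatorname{div}E,\qquad |E|+h|\nabla E|\lesssim h\varepsilon\Pi.$$

Increments of $f$ over one bandwidth have size $h^\alpha$, while Definition 2 asks for a current smaller than $h$. The next proof removes the terms that are linear and quadratic in these increments, and leaves an error of order $h^{3\alpha}$.

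**Proposition 1.** If $\alpha>1/3$, the profile $F=f/\max f$ is balanced.

*Proof.* Since $f$ is bounded, we may assume $\alpha\le1/2$. Take $h$ as the unit of length and put
$$\tau=h^\alpha,\qquad \bar F=\max(F,n^{-20/\beta}),\qquad \ell=\log\bar F,\qquad \Phi=\bar F^{\beta+1}.$$
Note that $1\lesssim\bar F\le1$. We will construct $w$ and $E$ on $\mathbb R^p$ such that, for all $a$,

$$|w-\bar F^\beta|\lesssim\tau\Phi,\quad |\partial^aw|\lesssim\Phi,\quad \operatorname{div}J[w,\bar F]=\operatorname{div}E,\quad |\partial^aE|\lesssim\tau^3\Phi. \tag{6}$$

This suffices. By Lemmas 2 and 4, $J[w,F-\bar F]$ and its derivatives are negligible on $G(19)$, so this term can be added to $E$. After normalization, Definition 2 holds with $\varepsilon=h^{3\alpha-1}\ge\tau$.

We have $|\ell(y+z)-\ell(y)|\lesssim\tau(1+|z|)^{1/2}$. Use this for $|z|\le\tau^{-3/2}$, and use $n^{-21}\le\Phi\le1$ for larger $z$. For a fixed large $M$ we obtain

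$$\Big|\frac{\Phi(y+z)}{\Phi(y)}-1\Big|\lesssim\tau(1+|z|)^M,\qquad \frac{\Phi(y+z)}{\Phi(y)}\lesssim(1+\tau|z|)^M. \tag{7}$$

*Step 1: the linear term.* The maps $g\mapsto J[g,1]$ and $g\mapsto J[1,g]$ are convolutions with finite vector measures. By orthogonal symmetry, their Fourier multipliers have the forms $-\mathrm i\xi S_0(\xi)$ and $\mathrm i\xi S_1(\xi)$, with $S_0,S_1$ real and radial. Taking the scalar product with $\xi$ and integrating in $t$ gives

$$|\xi|^2S_0(\xi)=\frac1\eta\int\big(1-\cos(\eta\,\xi\cdot\psi(u))\big)du\ \gtrsim\ \min(|\xi|^2,1). \tag{8}$$

For the lower bound, restrict to $|u|\le1/2$, where $\psi$ is a diffeomorphism onto a ball. The function $S_0$ is smooth with bounded derivatives. By the proof of Lemma 4, $S_1$ is Schwartz with bounded seminorms. Moreover,
$$S_0(0)=\frac\eta2\int\psi_1^2,\qquad S_1(0)=\int u_1\psi_1-\frac\eta2\int\psi_1^2.$$

Let $A$ have Fourier transform $S_1/S_0$. Then $A$ is an even Schwartz function with seminorms $\lesssim1$, and $\int A=\beta$ by (2). By construction,

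$$J[A*\ell,1]+J[1,\ell]=0. \tag{9}$$

Set $w_0=e^{A*\ell}$. Since $|A*\ell-\beta\ell|\lesssim\tau$, and all derivatives of $A*\ell$ of positive order are $\lesssim\tau$, the function $w_0$ satisfies the first two bounds in (6).

*Step 2: a cancellation in the quadratic term.* Let $V=J[w_0,\bar F]$. For each $(t,u)$ define the signed measure
$$\nu(dz)=A(z+t\eta\psi(u))\,dz+\delta_{u-t\eta\psi(u)}-(\beta+1)\delta_0.$$
It has total mass zero, and replacing $u$ by $-u$ reflects it through the origin. With $Z=\int\ell(y+z)\nu(dz)$, we have
$$V(y)=\Phi(y)\iint\psi(u)e^Z\,du\,dt,\qquad |Z|\lesssim\tau(1+|u|).$$
Expand the exponential. The constant term vanishes because $\psi$ is odd, and the linear term vanishes by (9). Hence

$$|V-\Phi q|\lesssim\tau^3\Phi,\qquad q=\frac12\iint\psi(u)Z^2\,du\,dt. \tag{10}$$

In particular $|V|\lesssim\tau^2\Phi$. By Lemmas 1 and 4, every derivative of $V$ obeys the same bound.

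Let $I_{z,z'}(y)=(\ell(y+z)-\ell(y+z'))^2$. Since $\nu$ has mass zero,
$$Z^2=-\tfrac12\iint I_{z,z'}(y)\,\nu(dz)\nu(dz').$$
Reflecting a squared increment only translates it:
$$I_{-z,-z'}(y)=I_{z,z'}(y-z-z').$$
Symmetrizing in $u$ therefore gives

$$q(y)=-\frac18\iint\psi(u)\iint\big[I_{z,z'}(y)-I_{z,z'}(y-z-z')\big]\nu(dz)\nu(dz')\,du\,dt. \tag{11}$$

Let $\varphi$ be Schwartz with seminorms $\lesssim1$, and let $\varphi_L=L^{-p}\varphi(\cdot/L)$. We claim that

$$|\varphi_L*V|\lesssim\tau^2L^{-1}\Phi\qquad(1\le L\le1/\tau). \tag{12}$$

To see this, put $s=z+z'$ and $I=I_{z,z'}$, so that $I\lesssim\tau^2(1+|z|+|z'|)$. Write
$$\Phi(y)[I(y)-I(y-s)]=\big[(\Phi I)(y)-(\Phi I)(y-s)\big]+\big[\Phi(y-s)-\Phi(y)\big]I(y-s).$$
Convolve with $\varphi_L$, and in the first bracket move the difference onto $\varphi_L$. By (7), the two terms contribute at most $\tau^2L^{-1}\Phi$ and $\tau^3\Phi$, up to a factor $n^{o(1)}$ and a fixed polynomial in $|z|+|z'|$. That polynomial has integral $\lesssim1$ against $|\psi(u)|\,|\nu|(dz)\,|\nu|(dz')\,du\,dt$. Since $\tau^3\le\tau^2/L$, equations (10) and (11) prove (12).

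*Step 3: removing the quadratic term.* Let $\chi$ be smooth and radial, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Let $L$ be the power of two in $(1/(2\tau),1/\tau]$. Define the scalar function $v$ by applying to $V$ the multiplier
$$(1-\chi(L\xi))\,\frac{-\mathrm i\xi^{\mathsf T}}{|\xi|^2S_0(\xi)}.$$
If $\check\chi$ is the inverse Fourier transform of $\chi$, then

$$\operatorname{div}J[v,1]=-\operatorname{div}(V-\check\chi_L*V). \tag{13}$$

To bound $v$, decompose
$$1-\chi(L\xi)=(1-\chi(\xi))+\sum_{i=1}^{\log_2L}\big[\chi(2^{i-1}\xi)-\chi(2^i\xi)\big].$$
The $i$th summand gives a kernel $2^i\varphi_{2^i}$, with $\varphi$ as in (12). Its contribution is therefore $\lesssim\tau^2\Phi$, and there are $\log_2L\lesssim1$ summands.

For the remaining piece, (8) shows that every derivative of the multiplier is $\lesssim1+|\xi|$. After division by $(1+|\xi|^2)^{p+1}$, it has a bounded, rapidly decaying kernel. Applying that kernel to $(1-\Delta)^{p+1}V$ again gives $\lesssim\tau^2\Phi$. Thus $|v|\lesssim\tau^2\Phi$. Applying the same kernels to derivatives of $V$ gives $|\partial^av|\lesssim L\tau^2\Phi\le\Phi$.

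Now set
$$w_1=ve^{-K*\ell},\qquad w=w_0+w_1,\qquad E=\check\chi_L*V+J[w_1,\bar F]-J[v,1].$$
By (13), $\operatorname{div}J[w,\bar F]=\operatorname{div}E$. The first term of $E$ is $\lesssim\tau^3\Phi$ by (12). So is the difference of the other two, because
$$\big|\bar F(y+u)e^{-K*\ell(y)}-1\big|\lesssim\tau(1+|u|).$$
Lemmas 1 and 4 extend this bound to the derivatives of $E$. This proves (6). ∎

The next result applies to any balanced profile and any $\alpha>0$.

**Proposition 2.** Let $F$ be balanced. There is $c'>0$ such that, for large $n$, all $x\in G(6)$ and all $j\in[n+N,n+3N]$,
$$\|\mathrm{Law}(m_j\mid m_n=x)-\Pi\|_{TV}\le n^{-c'},\qquad \mathbb P(m_j\notin G(5)\mid m_n=x)\le n^{-2}.$$

*Proof.* Decrease the exponent in Definition 2 so that $N/n\le h\varepsilon$ and $\varepsilon\ge1/n$. By Lemma 4, for each $j$ in the window there is a field $E_j$ such that on $G(17)$

$$P_j^*w-w=h^{p+1}\operatorname{div}E_j,\qquad |E_j|+h|\operatorname{div}E_j|\lesssim h\varepsilon\Pi. \tag{14}$$

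Replace $w$ by $w\mathbf 1_{G(18)}\ge0$. Steps have length at most $h$, so (14) is unaffected.

*Step 1: acquiring a bounded density.* Let $N_0=\lceil h^{-p-1/4}\rceil\le N/2$. Each step length, divided by $h$, lies in $[0,1]$ and has conditional mean at most $Ch^p$. The exponential Markov inequality shows that the first $N_0$ steps have total length above $\sqrt h$ with probability at most $\exp(Ch^{-1/4}-h^{-1/2})$.

While $|m_i-x|\le\sqrt h$, the event $|X_{i+1}-m_i|\le h_i/2$ has conditional probability $\gtrsim h^p$. Outside a negligible event, it therefore occurs within $N_0$ steps, with $m_i$ still within $\sqrt h$ of $x$. Condition on the first such time $i$ and on the past up to $i$. Then $m_{i+1}$ has a density $\mu\lesssim h^{-p}\le n$, supported in $B(x,2\sqrt h)$.

It is thus enough to treat a process started by time $n+N/2$ from a density $\mu$ on $G(7)$ with $\int\mu^2/w\lesssim n^7$.

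*Step 2: one transition.* Kill the process when it leaves $G(16)$. Let $\mu_j$ be its subprobability density, and let $Q_j=\int\mu_j^2/w$. Let $G^+$ be the $h$-neighbourhood of $G(16)$. Fix $j$ and put
$$\rho=\mu_j/w,\qquad \tilde\mu=P_j^*\mu_j,\qquad \tilde w=P_j^*w,\qquad g=\tilde\mu/\tilde w,\qquad \tilde Q=\int\tilde\mu^2/w,$$
with $0/0=0$. Then $g$ vanishes outside $G^+$, and $Q_{j+1}\le\tilde Q$. Expanding the square gives

$$Q_j-\int g^2\tilde w=\iint w(x)P_j(x,dy)\,(\rho(x)-g(y))^2dx. \tag{15}$$

The image under $\psi$ of $\{|u|\le1/2\}$ contains $B(0,0.4)$. Hence, for $x\in G(18)$, the measure $P_j(x,\cdot)$ dominates $n^{-o(1)}h^p$ times the uniform law on $B(x,2b)$. Under that law, the mean of $(\rho(x)-g(y))^2$ is at least half the mean of $(g(y)-g(y'))^2$ for two independent points. If $|y-y'|\le b$, every $x\in B(y,b)$ is within $2b$ of both points. Integrating in $x$ and using Lemma 2, we find that (15) is $\gtrsim h^p\mathcal E(g)$.

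With $r=\tilde w-w$ we have
$$\tilde Q=\int g^2\tilde w+\int g^2r+\int g^2r^2/w.$$
By (14) and (15), $\int g^2\Pi\le2Q_j$, and the last term above is $\lesssim h^{2p+2}\varepsilon^2Q_j$. For the middle term, let $\varphi_b$ be a smooth mollifier supported in $B(0,b)$. Then
$$\int g^2\operatorname{div}E_j=\int(g^2-\varphi_b*g^2)\operatorname{div}E_j-\int\nabla(\varphi_b*g^2)\cdot E_j.$$
Both $|g^2-\varphi_b*g^2|$ and $b|\nabla(\varphi_b*g^2)|$ are at most $C\operatorname{avg}_{|v|\le b}|g^2(y+v)-g^2(y)|$ at each $y$. By (14) and the Cauchy–Schwarz inequality,
$$\Big|\int g^2r\Big|\lesssim h^{p+1}\varepsilon\sqrt{\mathcal E(g)Q_j}.$$
Young's inequality now gives, for some $\Lambda=n^{o(1)}$,

$$\tilde Q\le Q_j-\Lambda^{-1}h^p\mathcal E(g)+\Lambda h^{p+2}\varepsilon^2Q_j. \tag{16}$$

*Step 3: contraction.* Since $\int g\tilde w\le1$, every constant $\bar g$ satisfies
$$\int g^2\tilde w\le\int_{G^+}(g-\bar g)^2\tilde w+\frac1{\tilde w(G^+)}.$$
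On $G^+$, both $w/\Pi$ and $\tilde w/\Pi$ differ from $1$ by $\lesssim\varepsilon$. After enlarging $\Lambda$, Lemmas 2 and 3 therefore give
$$\tilde Q\le1+\Lambda\varepsilon+\Lambda h^{-2}\mathcal E(g).$$
Insert this in (16). With $\lambda=h^{p+2}/\Lambda^2$ and $\delta=\sqrt\varepsilon$, we get
$$(1+\lambda)\tilde Q\le(1+\lambda\delta)Q_j+\lambda(1+\delta).$$
Setting $Q_*=(1+\delta)/(1-\delta)$, it follows that
$$(\tilde Q-Q_*)_+\le(1-\lambda/2)(Q_j-Q_*)_+.$$
Thus $\tilde Q\lesssim n^7$ at every step. By (3), $\lambda N$ exceeds a positive power of $n$, so $Q_j\le1+3\delta$ for $j\ge n+N$.

The mass killed in one step is at most $\big(\tilde Q\,w(G^+\setminus G(16))\big)^{1/2}\lesssim n^{-9/2}$. The total mass killed in the window is therefore at most $n^{-3}$. For $j\ge n+N$,
$$\int_{G(16)}\frac{(\mu_j-w)^2}{w}=Q_j-2\mu_j(\mathbb R^p)+w(G(16))=O(\delta),$$
which gives the total variation bound. Finally, $\mu_j(G(5)^c)\le\big(Q_j\,w(G(5)^c)\big)^{1/2}\lesssim n^{-5/2}$, which gives the second bound. ∎

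The next proposition replaces the regularization used in [1].

**Proposition 3.** Almost surely, $|m_n|\le R+2$ for infinitely many $n$.

*Proof.* Let $|m|\ge R+2$, $f_h=K_h*f$ and $k_h(m)=\sup_{|x|\le R}K_h(m-x)$. Bounding $f_h(m)$ below by the contribution of the unit ball centred at $(R+2)m/|m|$, we get
$$k_h(m)\le Ce^{-(|m|-R-1)/h^2}f_h(m).$$
Hence $|m|^2h^{-2}k_h(m)=o(f_h(m))$ as $h\to0$, uniformly in $m$.

Let $f^o=f\mathbf 1_{\{|x|\ge R\}}$. For $1<t<2$, the inequality $K_h\le t^pK_{th}$ and A2 give
$$K_h*f^o(tm)\le t^p\!\int K_h(m-x)f^o(tx)\,dx\le t^{p-\kappa}K_h*f^o(m)+C(t-1)k_h(m).$$
Differentiate at $t=1$. The part $f-f^o$ changes $f_h(m)$ and $m\cdot\nabla f_h(m)$ by at most $C|m|^2h^{-2}k_h(m)$. For small $h$ we conclude that
$$m\cdot\nabla f_h(m)\le-\tfrac12(\kappa-p)f_h(m).$$
Also $|\nabla K_h|^2\le Ch^{-p-2}K_h$ and $a_nh_n^{-p-2}\to0$. For large $n$, on the event $|m_n|\ge R+2$, it follows that
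$$\mathbb E\big[|m_{n+1}|^2\mid m_1,\dots,m_n\big]\le|m_n|^2-c\,a_nf_{h_n}(m_n).$$

Start at any large time and stop on entering the ball $\{|m|\le R+2\}$. On the event that this never happens, the supermartingale convergence theorem shows that almost surely $m_n$ is bounded and $\sum a_nf_{h_n}(m_n)<\infty$. Since $f>0$ and $\sum a_n=\infty$, that event has probability zero. ∎

We can now prove the main result.

**Theorem 1.** Assume A1–A3 with $\alpha>1/3$. For every starting point, Algorithm 1 satisfies
$$\Big\|\mathrm{Law}(m_n)-\frac{f^{\beta_n}}{\int f^{\beta_n}}\Big\|_{TV}\longrightarrow0.$$
In particular, $\operatorname{dist}(m_n,\arg\max f)\to0$ in probability.

*Proof.* Take $F=f/\max f$, and write $\Pi_n$ and $G_n(k)$ to show the dependence on $n$. Fix a large $n_0$. By Proposition 3, the first time $T_0\ge n_0$ with $|m_{T_0}|\le R+2$ is finite. By Lemma 2, $m_{T_0}\in G_{T_0}(6)$.

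Put $T_{i+1}=T_i+N(T_i)$. We have $G_n(5)\subset G_j(6)$ for $j$ in the window at $n$. By Propositions 1 and 2 and the Markov property, $m_{T_i}\in G_{T_i}(6)$ for all $i$, except with probability at most $\sum_{n\ge n_0}n^{-2}$.

Let $t$ be large and condition on a value $T_0\le t/2$. Let $n$ be the last $T_i$ with $n+N(n)\le t$. Then $t\le n+3N(n)$, so Proposition 2 applies at time $t$. Moreover, $\|\Pi_n-\Pi_t\|_{TV}\to0$ uniformly. Indeed, $F^{\beta_t-\beta_n}\to1$ uniformly on $G_n(1)$ by (3), and both measures give this set mass tending to one. Since $\mathbb P(T_0>t/2)\to0$,
$$\limsup_{t\to\infty}\|\mathrm{Law}(m_t)-\Pi_t\|_{TV}\le\sum_{n\ge n_0}n^{-2}.$$
Now let $n_0\to\infty$.

Outside any neighbourhood of $\arg\max f$ we have $F\le1-\delta$ for some $\delta>0$. That region has $\Pi_n$-mass at most $C\beta_n^{p/\alpha}(1-\delta)^{\beta_n-1}$, which tends to zero. ∎

**Remark 1.** Suppose the mode $m^*$ is unique, $f$ is $C^2$ near it, and $\nabla^2f(m^*)$ is negative definite. By Theorem 1 and Laplace's method, $\sqrt{\beta_n}(m_n-m^*)$ is asymptotically centred normal with covariance $f(m^*)(-\nabla^2f(m^*))^{-1}$. Algorithm 1 thus selects the right peak but refines its estimate slowly.

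Once the peak has been selected, the local method of [7] can take over. Suppose in addition that $f$ has Hölder smoothness $s\ge2$ near $m^*$, and that $\nabla^2f(m^*)\preceq-2\lambda_0I$ with $\lambda_0>0$. Given $2n$ samples, run Algorithm 1 on the first $n$. On the remaining $n$, continue (1) with
$$h=n^{-1/(2s+p)},\qquad a_{n+i}=\frac{2}{\lambda_0(i+i_0)},\qquad i_0=\lceil h^{-p-2}\log n\rceil.$$
In this stage, use a polynomial multiple of $K$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-2$. For $s\le3$, $K$ itself qualifies.

**Corollary 1.** Under these conditions and those of Theorem 1, for every starting point,
$$|m_{2n}-m^*|=O_{\mathbb P}\big(n^{-(s-1)/(2s+p)}\big).$$
This is the minimax rate established in [7].

*Proof.* On a small ball $B(m^*,r)$ we have $(m-m^*)\cdot\nabla f(m)\le-\lambda_0|m-m^*|^2$. There the gradient estimate has bias $O(h^{s-1})$ and second moment $O(h^{-p-2})$. While the iterate is in this ball, $e_i=|m_{n+i}-m^*|^2$ therefore satisfies
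$$\mathbb E[e_{i+1}\mid\text{past}]\le\Big(1-\frac2k\Big)e_i+C\Big(\frac{h^{2s-2}}k+\frac{h^{-p-2}}{k^2}\Big),\qquad k=i+i_0.$$
The additive terms sum to $o(1)$ over $i<n$, and $e_0\to0$ in probability by Theorem 1. By the maximal inequality for nonnegative supermartingales, the iterate stays in the ball with probability tending to one.

Let $u_i$ be the expectation of $e_i$ restricted to the event that $m_n,\dots,m_{n+i}$ all lie in the ball. It satisfies the same recursion. Multiplying by $k(k-1)$ and summing gives
$$u_n\le C\big((i_0/n)^2+h^{2s-2}+h^{-p-2}/n\big)=O(h^{2s-2}).\qquad∎$$

## V. Failure at Exponent One Third

We now show that the cubic error in Proposition 1 is a real effect. We first compute it for a periodic density.

Let $\zeta(s)=\cos\omega s+\sin2\omega s$, and let $\langle\cdot\rangle$ denote the mean over a period. For a periodic function $Y$ and a real number $\tau$, define
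$$H(s)=\int_0^1\!\!\int\psi_1\exp\Big(-t\psi_1\int_0^1Y(s-tt'\eta\psi_1)\,dt'\Big)\big(1+\tau\zeta(s+u_1-t\eta\psi_1)\big)\,du\,dt,$$
where $\psi_1=\psi_1(u)$. At unit bandwidth, this is the first component of $J[w,1+\tau\zeta]/w$ for functions of the first coordinate with $\eta(\log w)'=Y$. The formula also makes sense at $\eta=0$.

**Lemma 5.** For a sufficiently large fixed $\omega$ and all small $\eta\ge0$, there are trigonometric polynomials $Y_1,Y_2,Y_3$ of bounded degree, continuous in $\eta$, with the following properties.

1. The choice $Y=\tau Y_1+\tau^2Y_2+\tau^3Y_3$ gives $H=O(\tau^4)$, uniformly in $s$ and $\eta$.
2. $\langle Y_1\rangle=\langle Y_2\rangle=0$.
3. $d(\eta):=\langle Y_3\rangle$ satisfies $d(0)\ne0$.

*Proof.* Let $c_l=\int\psi_1^l$, so that $c_1=c_3=0$. The coefficient of $\tau^l$ in $H$ is $-T_\eta Y_l$ plus a trigonometric polynomial determined by $\zeta,Y_1,\dots,Y_{l-1}$. Its frequencies are multiples of $\omega$ and are at most $2l\omega$. Here $T_\eta$ is a Fourier multiplier that tends to $c_2/2>0$ at each frequency as $\eta\to0$. We can therefore solve uniquely, and continuously in $\eta$, for $Y_1,Y_2,Y_3$ in turn. This proves statement 1.

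The polynomial $Y_1$ has only the frequencies $\omega$ and $2\omega$, so its mean is zero. The mean of $Y_2$ is a translation-invariant quadratic form in $\zeta$, so it has no cross term between these two frequencies. Replacing $\zeta(s)$ by $\zeta(-s)$ replaces $Y_l(s)$ by $-Y_l(-s)$, and hence changes the sign of that form. For a single sinusoid, reflection is a translation. Thus $\langle Y_2\rangle=0$.

At $\eta=0$, put $\zeta_l(s)=\int\psi_1^l\,\zeta(s+u_1)\,du$. Then
$$H=\tau\zeta_1-\tfrac12(c_2+\tau\zeta_2)Y+\tfrac16\tau\zeta_3Y^2-\tfrac1{24}c_4Y^3+O(\tau^4),$$
and so
$$Y_1=\frac{2\zeta_1}{c_2},\qquad Y_2=-\frac{2\zeta_1\zeta_2}{c_2^2},\qquad Y_3=\frac{2\zeta_1\zeta_2^2}{c_2^3}+\frac{4\zeta_1^2\zeta_3}{3c_2^3}-\frac{2c_4\zeta_1^3}{3c_2^4}.$$
The multiplier of $\zeta\mapsto\zeta_l$ is $e^{-\xi^2/(2l)}$ times a nonzero polynomial with the parity of $l$. Only the frequency combination $(\omega,\omega,2\omega)$ contributes to the mean of a triple product. Each contribution is a polynomial in $\omega$ times $e^{-b'\omega^2}$, with $b'$ as follows.

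| Product | Possible values of $b'$ |
|---|---|
| $\zeta_1\zeta_2^2$ | $7/4,\ 5/2$ |
| $\zeta_1^2\zeta_3$ | $5/3,\ 8/3$ |
| $\zeta_1^3$ | $3$ |

The smallest value, $5/3$, occurs only when $\zeta_3$ carries the frequency $2\omega$. Its coefficient is a nonzero polynomial times $\langle\sin^2\omega s\,\cos2\omega s\rangle=-1/4$. This term dominates for large $\omega$, which proves statement 3. ∎

A ripple of amplitude $\tau$ and wavelength of order $h$ thus tilts $\eta\log w$ by about $d(0)\tau^3/h$ per unit length. For $\tau$ of order $h^{1/3}$, this tilt competes with that of the density itself.

**Theorem 2.** Fix any schedule satisfying A3, any $\delta>0$, and any closed ball $B\subset\mathbb R^p$ that does not contain the origin. There is a density $f$ with the following properties.

1. It satisfies A1 with $\alpha=1/3$, and it satisfies A2.
2. It is a constant multiple of $K$ outside $B$, it has $\|f-K\|_\infty\le\delta$, and its unique global mode is $0$.
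3. Along a sequence $n_i\to\infty$, uniformly for $x$ in compact sets,
$$\mathbb P\big(m_{n_i+N(n_i)}\in B\mid m_{n_i}=x\big)\longrightarrow1.$$

Consequently, whatever the starting point, $m_n$ does not converge in probability to the mode.

*Proof.* Let $B$ have centre $x_0$ and radius $r_0$, and put $r=|x-x_0|$. Choose a smooth function $\Gamma(r)$, supported in $(r_0/3,2r_0/3)$, whose sign is opposite to that of $d(0)$. Let $U(r)=-\int_r^\infty\Gamma^3$. Scale $\Gamma$ so that

$$K(x_0)\exp\big(2^{-2-p/2}d(0)U(0)\big)\ge3K(0). \tag{17}$$

Take $n_1$ large and $n_{i+1}\ge e^{n_i}$, and define
$$f(x)\ \propto\ K(x)\prod_{i\ge1}\Big(1+h_{n_i}^{1/3}\,\Gamma(r)\,\zeta(r/h_{n_i})\Big).$$
The logarithm of the $i$th factor has increments at most $C\min(h_{n_i}^{1/3},h_{n_i}^{-2/3}|x-y|)$. These sum to at most $C|x-y|^{1/3}$. The product equals $1$ outside $B$, and it tends to $1$ uniformly as $n_1\to\infty$. This gives statements 1 and 2.

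Now let $n=n_i$ and $\tau(x)=h^{1/3}\Gamma(r)$. The later factors differ from $1$ by a negligible amount. Up to a negligible relative error,
$$f=f_*\cdot\big(1+\tau\,\zeta(r/h)\big),$$
where $f_*$ collects $K$, the normalization and the earlier factors. Since $n_{i-1}\le\log n$, every derivative of $\log f_*$ is $\lesssim1$ wherever $|x|\lesssim1$.

Let $W_l$ be the mean-zero periodic primitive of $Y_l-\langle Y_l\rangle$. Define
$$F\propto f\exp\Big(\frac{d(\eta)U(r)}{\eta\beta}\Big),\qquad w\propto f_*^\beta\exp\Big(\frac1\eta\Big[d(\eta)U(r)+\sum_{l=1}^3\tau^lW_l(r/h)\Big]\Big),$$
with $\max F=1$. Since $\eta\beta\to2^{2+p/2}$, the sequence $F$ is a profile. With a suitable normalization of $w$, we have $|w-\Pi|\lesssim h^{1/3}\Pi$ and $|D^aw|\lesssim\Pi$ on every $G(k)$.

We next estimate the current at $x\in G(20)$. Put $s=r/h$ and $\mathbf e=(x-x_0)/r$, with $\mathbf e$ an arbitrary unit vector if $r=0$. Let $Y=\sum_l\tau(x)^lY_l$. A displacement $hz$ changes $\tau$ by $O(h^{4/3}|z|)$. If $\tau(x)\ne0$, it changes $r/h$ by $\mathbf e\cdot z+O(h|z|^2)$. Also $hU'(r)=\tau(x)^3$. Hence, with errors $\lesssim h^{4/3}(1+|z|^2)$,
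$$\log\frac{w(x+hz)}{w(x)}\approx\beta h\,z\cdot\nabla\log f_*(x)+\frac1\eta\int_0^{\mathbf e\cdot z}Y(s+s')\,ds'\qquad(|z|\le1),$$
$$\frac{f(x+hz)}{f_*(x)}\approx1+h\,z\cdot\nabla\log f_*(x)+\tau(x)\,\zeta(s+\mathbf e\cdot z)\qquad(|z|\le h^{-1/4}).$$
Insert these in (4), where larger $|z|$ make a negligible contribution. By symmetry, the oscillating part of the current is parallel to $\mathbf e$. With an error $\lesssim h^{4/3}$ we obtain
$$\frac{J[w,f](x)}{w(x)f_*(x)}\approx H(s)\,\mathbf e+h\Big(\int u_1\psi_1-\tfrac12(\beta+1)\eta\int\psi_1^2\Big)\nabla\log f_*(x).$$
The first term is $O(h^{4/3})$ by Lemma 5, and the second is zero by (2). Thus $|J[w,f]|\lesssim h^{4/3}\Pi$ on $G(20)$. By Lemmas 1 and 4, its scaled derivatives obey the same bound on $G(19)$. So $F$ is balanced, with $E=J[w,f]$ and $\varepsilon=h^{1/3}$.

By (17), $F\le1/2$ outside $B$ for large $i$. Hence $\Pi(B^c)\le C\beta^{3p}2^{-\beta}\to0$. Proposition 2 and Lemma 2 now give statement 3.

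If $m_n$ converged to $0$ in probability, then $m_{n_i}$ would lie in the unit ball with probability tending to one. Statement 3 would give $\mathbb P(m_{n_i+N(n_i)}\in B)\to1$, a contradiction. ∎

## VI. Conclusions and Future Work

The kernel gradient recursion, which stores one point and never compares two candidates, asymptotically samples from a power of the unknown density and so locates its global mode. Under A1–A3, it does so for every $\alpha$-Hölder density if and only if $\alpha>1/3$. A second stage gives the minimax rate when the density is smooth near its mode.

The guarantees are asymptotic and hold for each fixed density. Deep valleys can make the initial phase long. The second stage also needs the sample budget, the smoothness and a curvature bound. It remains to determine whether another kernel can lower the threshold $1/3$, and whether a variant of the recursion can compare peaks across regions where the density vanishes.
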